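# EXACT $L_p$ NORM MINIMIZATION AND THE ARITHMETIC OF THE EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two questions with rational data and a fixed exponent $p$: whether $\min\|Sx-b\|_p\le 1$, and which alternative holds in the transposition theorem of Mond and Schechter. For $p=1,2,\infty$ both can be decided in polynomial time. We prove that for every other rational $p>1$ both are PosSLP-hard, and that rational certificates for either alternative may need exponentially many digits. In contrast, for all $p$ outside a set of Hausdorff dimension zero, both questions can be decided in polynomial time, given access to the digits of $p$.

## Introduction

Let $f$ and $g$ be differentiable and let $S$ be a matrix. The problem

$$(P)\qquad \text{Minimize } f(x)+\|Sx\|_p\quad\text{subject to } g(x)\ge 0$$

was treated by Mond [8] for $p=2$ and by Mond and Schechter [9] for $p>1$. At a point where $Sx=0$, their optimality conditions come down to the statement

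$$(T)\qquad Ax\ge 0\quad\text{implies}\quad c'x+\|Sx\|_p\ge 0,$$

where $c$ is the gradient of $f$ and the rows of $A$ are the gradients of the active constraints. When $f$ and $g$ are linear, $(T)$ says that the origin is optimal. A transposition theorem turns $(T)$ into the existence of multipliers, and it reads the same for every $p$.

We ask whether, for rational data and fixed $p$, this test can be carried out exactly and the multipliers written down. We also consider the corresponding question in $L_p$ regression, namely whether

$$(R)\qquad \min_x\|Sx-b\|_p\le 1 .$$

The exponents $1,2,\infty$ present no difficulty. For the others the answer depends on the arithmetic nature of $p$.

(i) If $p>1$ is rational and $p\neq2$, then $(R)$ and $(T)$ are PosSLP-hard, even with $A=0$. Instances of length polynomial in $s$ can have a non-zero margin of at most $2^{-2^s}$, and can require rational certificates of length $2^s$ (Theorems 4.1 and 4.2).

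(ii) If $p$ lies outside a set of Hausdorff dimension zero, then $(R)$ and $(T)$ can be decided in polynomial time with access to the digits of $p$. All but finitely many instances of $(T)$ then have rational certificates of polynomial length (Theorem 5.1).

Here PosSLP is the problem of deciding whether an integer is positive, the integer being given by a straight-line program that starts from $0,1$ and uses $+,-,\times$. It was introduced in [2], where it is shown to capture polynomial time with unit-cost exact rational arithmetic. The comparison of a sum of square roots with an integer reduces to it. It is not known to lie in NP, nor to be NP-hard. We prove no matching upper bound in (i), and (ii) does not settle any named irrational exponent such as $\sqrt2$.

Approximate $L_p$ regression can be done in time polynomial in the number of digits required [1, 4]. The closest result on exact solution is that of Tarasov and Vyalyi [13], who reduced the comparison of arithmetic circuits to semidefinite feasibility. In that setting each gate can be given its own nonlinear constraint, whereas $(R)$ contains a single norm. Irrational and very long solutions of polynomial systems are studied in [3]. Slot, Steurer and Wiedmer [12] show that convex polynomial programs of degree six can lack short witnesses, and leave degree four open. We return to this at the end of Section 4.

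The difficulty in (i) is that the optimal *value* must agree with a short rational number to exponentially many places. Theorem 5.1 shows that for almost every $p$ this happens only trivially, so the smoothness and curvature of the norm cannot account for it. We obtain it from an exact cancellation identity with positive weights (Theorem 3.1). The use of averaging and convexity to get rational identities goes back to Hilbert's work on Waring's problem; see [10]. The simulation of arithmetic by very small signals, used in Lemma 4.1, is also a known device; see for example [7].

## 1. The transposition theorem

Our starting point is Theorem 1.1 of [9].

THEOREM. *Let $1\le p\le\infty$ and $1/p+1/q=1$. Statement $(T)$ is true exactly when the system*

$$A'y=c+S'v,\qquad y\ge0,\qquad \|v\|_q\le1 \tag{1}$$

*is solvable.*

A *certificate* for a true instance of $(T)$ is a solution of (1). A certificate for a false instance is a vector $x$ with $Ax\ge0$ and $c'x+\|Sx\|_p<0$. The *length* of a rational object is the number of binary digits in its description.

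A *rational polyhedron* is a set $X=\{Bx\mid Ax\ge b\}$, described by rational $A,B,b$. If it is an affine subspace we call it a *rational flat*. Put

$$\mu_p(X)=\min\{\|z\|_p\mid z\in X\},$$

with $\mu_p(\emptyset)=\infty$. Question $(R)$ asks whether $\mu_p(X)\le1$ for a rational flat $X$. For an instance of $(T)$, let

$$X_1=\{Sx\mid Ax\ge0,\ c'x=-1\},\qquad X_2=\{v\mid A'y=c+S'v\text{ for some }y\ge0\}.$$

By homogeneity and the quoted theorem,

$$(T)\iff \mu_p(X_1)\ge1\iff\mu_q(X_2)\le1. \tag{2}$$

For $p=1,2,\infty$ these are linear or convex quadratic programs. They are solvable in polynomial time and have rational optimal solutions of polynomial length [6, 11].

## 2. Notation and preliminaries

Until Section 5, $p>1$ is a fixed rational number other than 2. Write

$$p=m/k,\qquad q=m/l,\qquad m=k+l,$$

with positive integers $k\ne l$. If $r=\rho^k$ with $\rho>0$, then $r^{p-1}=\rho^l$ and $r^p=\rho^m$. Thus a positive point and the normal to the $L_p$ sphere through it can both be written as polynomials in the same parameters.

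Our parameters will be real trigonometric polynomials in $\theta=(\theta_1,\dots,\theta_n)$, which we call *polynomials* for short. Such a polynomial $f$ is *rational* if its coefficients in the basis $\cos\nu'\theta,\ \sin\nu'\theta$ are rational, and *positive* if $f(\theta)>0$ for all $\theta$. Its Fourier coefficients are written $\hat f(\nu)$. Its *degree* is the largest $|\nu|=\sum|\nu_j|$ for which $\hat f(\nu)\neq0$.

A *kernel* is a polynomial in two sets of variables $\theta,\phi$. We shall use the kernels

$$[\rho]=\rho(\theta)^k\rho(\phi)^l,\qquad \langle f\rangle=(f(\theta)-f(\phi))^2,$$

$$E_\nu=1-\cos\nu'(\theta-\phi)=\tfrac12\langle\cos\nu'\theta\rangle+\tfrac12\langle\sin\nu'\theta\rangle. \tag{3}$$

Let $\mathcal K$ be the set of finite sums $\sum w_i[\rho_i]$ in which the $w_i\ge0$ are rational and the $\rho_i$ are rational and positive. Put $D=m^3$. Let $\mathcal V$ be the rational span of $1$ and the $E_\nu$ with $0<|\nu|\le D$.

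LEMMA 2.1. *Let $Y_0\subseteq\mathbb Q^N$ be a dense subset of $Y\subseteq \mathbb R^N$. Every rational vector in the relative interior of the convex cone generated by $Y$ is a non-negative rational combination of elements of $Y_0$.*

PROOF. The cones generated by $Y$ and $Y_0$ have the same closure, and hence the same relative interior. The vector is therefore a non-negative combination of finitely many elements of $Y_0$. The coefficients solve a rational linear system of equations and inequalities, so they may be taken rational. ∎

For a polynomial $\rho$ define

$$c_\nu(\rho)=\operatorname{Re}\Big(\widehat{\rho^k}(\nu)\,\overline{\widehat{\rho^l}(\nu)}\Big),\qquad Z(\rho)=\sum_\nu c_\nu(\rho)\cos\nu'(\theta-\phi).$$

Note that $c_{-\nu}=c_\nu$, and that $c_\nu(\rho)=0$ when $|\nu|>\min(k,l)\deg\rho$.

LEMMA 2.2. *If $\rho$ is rational and positive, then $Z(\rho)\in\eta[\rho]+\mathcal K$ for some rational $\eta>0$. Only the variables occurring in $\rho$ are needed.*

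PROOF. We may assume that $\rho$ is not constant. Let $N=m\deg\rho$. The curve $(\cos j\alpha,\sin j\alpha)_{1\le j\le N}$ generates $\mathbb R^{2N}$ as a convex cone, because a non-negative polynomial with mean zero vanishes. Angles with rational sine and cosine are dense.

Apply Lemma 2.1 to the negative of the point $\alpha=0$ on the curve, and normalize the weights. This gives a finite rule for the mean over the circle which is exact up to degree $N$. Its weights are positive and rational, its nodes have rational sine and cosine, and $0$ is a node.

Use this rule in each variable of $\rho$ to average $\rho(\theta+\alpha)^k\rho(\phi+\alpha)^l$ over $\alpha$. The result is

$$\sum_\nu\widehat{\rho^k}(\nu)\,\overline{\widehat{\rho^l}(\nu)}\,e^{i\nu'(\theta-\phi)}.$$

Averaging this with its value at $(-\theta,-\phi)$ gives $Z(\rho)$. All the polynomials $\rho(\pm\theta+\alpha)$ used are rational and positive, and $\rho$ is among them. ∎

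## 3. The cancellation theorem

In a norm every term has a positive weight, so no term $[\rho]$ can be subtracted. We show that it can nevertheless be cancelled by further positive terms, up to a remainder whose degree does not depend on $\rho$. The next lemma is where $p\ne2$ is essential.

LEMMA 3.1. *Suppose that $k<l$, and let $a\ge kl$ be an integer. Let $\Gamma$ contain one member of each pair $\pm\nu$ with $k(a-1)<|\nu|\le ka$. As $\rho$ ranges over the positive polynomials of degree at most $a$, the vectors $(c_\nu(\rho))_{\nu\in\Gamma}$ generate $\mathbb R^\Gamma$ as a convex cone.*

PROOF. If not, there is a $\lambda\neq0$ such that $\sum_\Gamma\lambda_\nu c_\nu(\rho)\ge0$ for all these $\rho$. Take $\rho=Q+\varepsilon P$, where $Q$ is positive of degree at most $a-k$, $P$ has degree at most $a$, and $\varepsilon>0$ is small.

Every term in the binomial expansion of $\rho^k$, other than $\varepsilon^kP^k$, has degree at most $(k-1)a+(a-k)=k(a-1)$. Dividing by $\varepsilon^k$ and letting $\varepsilon\to0$, we find

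$$\sum_{\nu\in\Gamma}\lambda_\nu\operatorname{Re}\Big(\widehat{P^k}(\nu)\,\overline{\widehat{Q^l}(\nu)}\Big)\ge0. \tag{4}$$

Keep $Q$ fixed and translate $P$. Since $0\notin\Gamma$, the left side of (4) has mean zero over all translations. Hence equality holds in (4) for all $P$ and $Q$.

By polarization, the span of the powers $P^k$ contains all products of $k$ polynomials of degree at most $a$. It therefore consists of all polynomials of degree at most $ka$. The admissible $Q$ form an open set, so in the same way the $Q^l$ span all polynomials of degree at most $l(a-k)$. Moreover $l(a-k)\ge ka$, because $(l-k)a\ge kl$.

We may thus replace both $P^k$ and $Q^l$ by $\cos\nu'\theta$ in the equality (4). This gives $\lambda_\nu=0$ for every $\nu\in\Gamma$, a contradiction. ∎

THEOREM 3.1. (*Cancellation*) *For every rational positive $\rho$ there is a $K\in\mathcal K$, in the same variables, such that $[\rho]+K\in\mathcal V$. Consequently every rational linear combination of such kernels $[\rho]$ belongs to $\mathcal K+\mathcal V$.*

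PROOF. By Lemma 2.2 it suffices to add to $Z(\rho)$ a non-negative rational combination of kernels $Z(\rho_i)$, with $\rho_i$ rational and positive, so that the sum lies in $\mathcal V$. The definition of $Z$ is symmetric in $k$ and $l$, so we may assume that $k<l$.

Suppose that the current sum has no frequency with $|\nu|>ka$, where $a\ge kl$. By Lemmas 3.1 and 2.1, a combination of the required kind with $\deg\rho_i\le a$ cancels all its frequencies with $k(a-1)<|\nu|\le ka$. No higher frequency is introduced. Repeat this with $a$ decreasing to $kl$. The remaining frequencies satisfy $|\nu|\le k(kl-1)\le D$.

This proves the first assertion. It gives $-[\rho]\in\mathcal K+\mathcal V$, and the second assertion follows. ∎

We apply the theorem to $\langle f\rangle$ and to the kernel

$$R(f)=3k\,f(\theta)f(\phi)^2+(l-2k)f(\phi)^3 .$$

LEMMA 3.2. *For rational $f$, both $\langle f\rangle$ and $R(f)$ are rational linear combinations of kernels $[\rho]$, where the $\rho$ are rational positive polynomials in the variables of $f$.*

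PROOF. Put $\sigma_j=kf(\theta)^j+lf(\phi)^j$. For $a_1,a_2,a_3\in\{0,1\}$, let $\pi(x)$ be the Taylor expansion of $\exp(a_1x+a_2x^2+a_3x^3)$, truncated after $x^3$. Then

$$[\pi(\varepsilon f)]=\exp(a_1\sigma_1\varepsilon+a_2\sigma_2\varepsilon^2+a_3\sigma_3\varepsilon^3)+O(\varepsilon^4).$$

The left side is an ordinary polynomial in $\varepsilon$, and $\pi(\varepsilon f)$ is positive for small $\varepsilon$. By interpolation at small rational $\varepsilon$, each coefficient is a combination of the required kind. The coefficients of $\varepsilon^2$ and $\varepsilon^3$ are

$$a_2\sigma_2+\tfrac12a_1^2\sigma_1^2,\qquad a_3\sigma_3+a_1a_2\sigma_1\sigma_2+\tfrac16a_1^3\sigma_1^3 .$$

Varying the $a_j$ yields each of $\sigma_2,\ \sigma_1^2,\ \sigma_3,\ \sigma_1\sigma_2,\ \sigma_1^3$. The lemma now follows from the identities

$$m\sigma_2-\sigma_1^2=kl\,\langle f\rangle,\qquad \sigma_1^3-3k\sigma_1\sigma_2+2k^2\sigma_3=l(l-k)R(f).\qquad∎$$

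## 4. Rational exponents

We first encode a computation as a point of the torus. Put $u_j=\frac12\sin\theta_j$. A *scheme* is a list $g_1,\dots,g_n$ in which each $g_j$ is one of

$$0,\qquad 1,\qquad u_a+u_b,\qquad u_a-u_b,\qquad u_au_b\qquad(a,b<j).$$

A scheme and a number $t\in(0,\frac14]$ determine angles $\xi_1,\dots,\xi_n$ successively by

$$\tan(\xi_j/2)=t\,g_j(\xi). \tag{5}$$

Thus $u_j(\xi)=\psi(tg_j(\xi))$, where $\psi(\tau)=\tau/(1+\tau^2)$.

LEMMA 4.1. *Given a straight-line program with $s$ instructions which computes an integer $I\ne0$, one can construct in polynomial time a scheme with the following property. For every $t\in(0,\frac14]$, the number $u_n(\xi)$ has the sign of $I$, and $|u_n(\xi)|\le2^{-2^{s+2}}$.*

PROOF. Begin with $g_1=1$ and $g_{j+1}=u_j^2$ for $1\le j\le s+1$. Then $\delta=u_{s+2}(\xi)$ satisfies $0<\delta\le t^{2^{s+1}}$.

The rest of the scheme is built in layers. Layer 0 has two variables, with values $0$ and $\delta$, which represent the integers $0$ and $1$. Layer $i$ represents $0$, $1$ and the results of the first $i$ instructions. Each of these integers has the form $J_1J_2\pm J_3J_4$, with $J_1,\dots,J_4$ represented in layer $i-1$. We represent it by two product steps followed by one sum or difference step. The variable of layer $s$ representing $I$ is placed last.

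Regard $\delta$ for the moment as a complex variable with $|\delta|\le1$. Since $|\psi(\tau)|\le1$ for $|\tau|\le\frac12$, every value computed in the layers is holomorphic in $\delta$ and bounded by 1. Its Taylor coefficients therefore have modulus at most 1. As $\psi(\tau)=\tau+O(\tau^3)$, induction shows that a variable of layer $i$ representing $J$ has the value

$$t^{2^{i+1}-2}J\delta^{2^i}+O(\delta^{2^i+1}).$$

At the actual value of $\delta$, the remainder for $u_n(\xi)$ is at most $2\delta^{2^s+1}$. This is less than the modulus of the leading term, so the sign is that of $I$. Schwarz's lemma gives $|u_n(\xi)|\le\delta\le2^{-2^{s+2}}$. ∎

The next lemma provides a flat which is almost tangent to a weighted $L_p$ sphere at a point determined by $\xi$. The flat is found without computing that point. Put

$$\rho_0=1+u_n,\qquad y=\rho_0(\xi)^k-1 .$$

LEMMA 4.2. *There is a rational $t\in(0,\frac14]$, depending only on $p$, for which the following holds. From any scheme one can compute in polynomial time a rational flat $F\subseteq\mathbb R^{N+1}$, positive rational weights $w_0=1,w_1,\dots,w_N$, and a rational number $W$, such that $F$ contains a positive vector $\bar r$ satisfying*

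$$\bar r_0=1+y,\qquad \sum_i w_i\bar r_i^{\,p}=W+my^3, \tag{6}$$

$$\sum_i w_i\bar r_i^{\,p-1}(r_i-\bar r_i)=3ky^2(r_0-\bar r_0)\qquad\text{for all }r\in F. \tag{7}$$

PROOF. Call $f$ *basic* if it is $\cos\nu'\theta$ or $\sin\nu'\theta$ with $0<|\nu|\le D$. There are polynomially many basic $f$. Each can be written

$$f=f(0)+\sum_j\big(a_j\sin\theta_j+b_j(1-\cos\theta_j)\big),$$

where $j$ runs over the variables of $f$ and $a_j,b_j$ are rational polynomials in those variables. Define

$$\tilde f=\sum_j g_j\big(a_j(1+\cos\theta_j)+b_j\sin\theta_j\big).$$

This polynomial does not depend on $t$. By (5) and the half-angle formulas,

$$f(\xi)=f(0)+t\tilde f(\xi). \tag{8}$$

List the kernels $\pm E_\nu$, $0<|\nu|\le D$, as $e_1,\dots,e_M$. Let $\tilde e_i$ be obtained from $e_i$ by replacing each $\langle f\rangle$ in (3) with $\langle\tilde f\rangle$. Lemma 3.2 and Theorem 3.1 give identities

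$$\tilde e_i=K_i+\gamma_i+\sum_{j=1}^M C_{ij}e_j\qquad(1\le i\le M), \tag{9}$$

$$R(\rho_0^k-1)-[\rho_0]=K_0+\gamma_0+\sum_{j=1}^M C_{0j}e_j, \tag{10}$$

with $K_i\in\mathcal K$ and rational $\gamma_i,C_{ij}$. Since both signs occur in the list, we may take every $C_{ij}\ge0$.

A basic $f$ involves at most $D$ variables, and each $g_j$ has one of five forms. Up to renaming the variables, only finitely many left sides therefore occur in (9) and (10), over all schemes. We fix the $a_j,b_j$ and one identity for each case, once and for all. This finite table depends only on $p$ and is part of the algorithm.

In particular, the row sums of $C=(C_{ij})_{1\le i,j\le M}$ are bounded by a constant $C_*$ depending only on $p$. Choose a rational $t\in(0,\frac14]$ with $t^2C_*<1$.

Let $\mathcal P$ be the space of polynomials in $\theta$ of degree at most $d$. Here $d$ is a constant which bounds the degree in $\theta$ of every term of (9) and (10), and the degrees of all $f^2$ and $\tilde f^2$. The dimension of $\mathcal P$ is polynomial in $n$. Write $f_t=f(0)+t\tilde f$, and let $\mathcal L$ be the set of linear functionals $\Lambda$ on $\mathcal P$ such that

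$$\Lambda(1)=1,\qquad\Lambda(f)=\Lambda(f_t),\qquad\Lambda(f^2)=\Lambda(f_t^2)\qquad(f\text{ basic}). \tag{11}$$

These are rational linear equations of polynomial total length. By (8), evaluation at $\xi$ belongs to $\mathcal L$.

For a kernel $T$ and $\Lambda\in\mathcal L$, write $T^\Lambda=\Lambda(T(\cdot,\xi))$. For basic $f$, equations (8) and (11) give

$$\langle f\rangle^\Lambda=\Lambda(f^2)-2\Lambda(f)f(\xi)+f(\xi)^2=\langle f_t\rangle^\Lambda=t^2\langle\tilde f\rangle^\Lambda .$$

Hence $e_i^\Lambda=t^2\tilde e_i^\Lambda$. Substituting (9) and solving, we get in vector notation

$$e^\Lambda=t^2(\mathrm{Id}-t^2C)^{-1}(K^\Lambda+\gamma). \tag{12}$$

The matrix $(\mathrm{Id}-t^2C)^{-1}=\sum_{h\ge0}(t^2C)^h$ is rational and non-negative, and can be computed in polynomial time. So (12) expresses each $e_j^\Lambda$ as a constant plus a non-negative combination of the $K_i^\Lambda$.

Insert these expressions in (10) and discard terms of weight zero. We obtain rational positive polynomials $\rho_1,\dots,\rho_N$, positive rational weights with $w_0=1$, and a rational $W$, such that for all $\Lambda\in\mathcal L$

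$$\sum_{i=0}^Nw_i\Lambda(\rho_i^k)\rho_i(\xi)^l=W+3ky^2\big(\Lambda(\rho_0^k)-1\big)+(l-2k)y^3. \tag{13}$$

Let $F=\{(\Lambda(\rho_i^k))_i\mid\Lambda\in\mathcal L\}$ and $\bar r_i=\rho_i(\xi)^k$. Taking $\Lambda$ in (13) to be evaluation at $\xi$ gives (6). Subtracting that case from the general one gives (7). ∎

We can now prove the main theorem.

THEOREM 4.1. (*Regression*) *Let $p>1$ be rational, $p\ne2$. There is a polynomial time algorithm which, given a straight-line program with $s$ instructions computing an integer $I\ne0$, produces a rational flat $X$ with these properties.*

(a) *If $I>0$, then $1<\mu_p(X)\le1+2^{-2^s}$.*

(b) *If $I<0$, then $\mu_p(X)<1$, and every rational $z\in X$ with $\|z\|_p\le1$ has a coordinate of length at least $2^s$.*

*In particular, $(R)$ is PosSLP-hard under polynomial time many-one reductions.*

PROOF. By padding the program we may assume that $s$ exceeds any given constant depending on $p$. Apply Lemmas 4.1 and 4.2. Then $y$ has the sign of $I$ and $|y|\le2^{k-2^{s+2}}$. For large $s$, equation (6) gives $W\ge(1+y)^p-m|y|^3\ge\frac12$.

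There is a $\beta>0$, depending only on $p$, such that

$$|a+h|^p\ge a^p+pa^{p-1}h+\beta\min(h^2,|h|)\qquad(\tfrac12\le a\le\tfrac32,\ h\in\mathbb R).$$

This follows from Taylor's theorem for $|h|\le\frac14$, and then from convexity for larger $|h|$.

Let $G(r)=\sum w_i|r_i|^p$. For $r\in F$ put $h=r_0-\bar r_0$. Use the last inequality for the term $i=0$, and the tangent inequality at $\bar r_i$ for the other terms. By (6), (7) and $pk=m$,

$$G(r)-W\ge my^3+3my^2h+\beta\min(h^2,|h|). \tag{14}$$

Suppose that $G(r)\le W$. If $|h|\ge|y|/4$, the right side of (14) is at least $|h||y|(\beta/4-7m|y|)$, which is positive for large $s$. Therefore

$$|h|<|y|/4. \tag{15}$$

Now (14) gives $0\ge my^3-\frac34m|y|^3$, which forces $y<0$.

If $y>0$, it follows that $W<\min_FG\le W+my^3$. If $y<0$, then $G(\bar r)<W$ by (6). In that case (15) also shows that every $r\in F$ with $G(r)\le W$ satisfies

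$$0<|r_0-1|\le\tfrac54|y|. \tag{16}$$

It remains to remove the weights. Write $w_i/W$ as an integer divided by the $m$th power of an integer, and expand the numerator in base $2^m$. This gives $w_i/W=\sum_ja_{ij}^m$, with polynomially many positive rationals $a_{ij}$ of polynomial length. Let $X$ be the image of $F$ under $z_{ij}=a_{ij}^kr_i$. Then $\|z\|_p^p=G(r)/W$, and Gaussian elimination writes $X$ in the form $\{Sx-b\}$.

Assertion (a) and the first part of (b) follow. By (16), a rational $r_0$ has a denominator of at least $2^{s+2}-k-1$ digits. Since $a_{01}$ has polynomial length, $z_{01}$ has length at least $2^s$ for large $s$. This completes (b).

To decide whether an integer $J$ is positive, apply the construction to $I=1-2J$. ∎

THEOREM 4.2. (*Transposition*) *Let $p>1$ be rational, $p\ne2$. Deciding $(T)$ is PosSLP-hard, even when $A=0$. For all large $s$ there are a true instance and a false instance, of length polynomial in $s$, for which every rational certificate has length at least $2^s$.*

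PROOF. Apply Theorem 4.1 with the exponent $q$, and write the flat as $\{v\mid S'v=-c\}$. This is $X_2$ for the instance $(0,S,c)$. By (2) we get the hardness assertion, and part (b) gives the true instance.

For the false instance use the exponent $p$ and a program with $2s$ instructions computing $-1$. Write the flat as $\{S_0x-b\}$, and consider the inequality

$$-\tau+\|S_0x-\tau b\|_p\ge0$$

in the variables $(x,\tau)$. A pair violates it exactly when $\tau>0$ and $z=S_0x/\tau-b$ has norm less than 1. Such pairs exist. If the pair is rational, some coordinate of $z$ has length at least $2^{2s}$. That length is at most a constant times the combined length of $x,\tau,S_0,b$, and the bound follows. ∎

Thus it is PosSLP-hard to decide whether a given point is optimal for $(P)$, even when $f$ is linear and there are no constraints.

The multiplier $v$ in (1) can also be unique and irrational. This follows on applying the next theorem with exponent $q$.

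THEOREM 4.3. *Let $p>1$ be rational, $p\neq2$, and let $\Omega\subset\mathbb R$ be a number field with only one real embedding. Then some rational flat meets the unit $L_p$ ball in a single point, whose coordinates generate $\Omega$. If $p$ is an even integer, no other fields arise in this way.*

PROOF. Write the elements $\rho$ of $\Omega\otimes\mathbb R\cong\mathbb R\times\mathbb C^n$ as $(a,\zeta)$. Let $C$ be the convex cone generated by the tensors $\rho^k\otimes\rho^l$ with $a>0$. We claim that $1\otimes1$ lies in its relative interior.

Take a linear functional which is non-negative on $C$ and zero at $1\otimes1$. Its value on $\rho^k\otimes\rho^l$ has the form

$$\lambda a^m+a^l\Pi_k(\zeta)+a^k\Pi_l(\zeta)+\Pi_m(\zeta),$$

where $\Pi_j$ is homogeneous of degree $j$ in $\zeta,\bar\zeta$. Since $k\ne l$, each $\Pi_j$ has mean zero under independent rotations of the coordinates of $\zeta$. The non-zero $\Pi_j$ of highest degree, if there were one, would be non-negative, as we see by letting $\zeta\to\infty$ along rays. Hence all the $\Pi_j$ vanish, and then $\lambda=0$. This proves the claim.

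Choose $\rho_0>0$ in $\Omega$ such that the conjugates of $\rho_0^k$ are distinct; then $\rho_0^k$ generates $\Omega$. Apply Lemma 2.1 to $1\otimes1-w_0\rho_0^k\otimes\rho_0^l$, with $w_0>0$ small and rational. We get

$$\sum w_i\rho_i^k\otimes\rho_i^l=1\otimes1,$$

with rational $w_i>0$ and positive $\rho_i\in\Omega$.

The vectors $r_i=\Lambda(\rho_i^k)$, where $\Lambda:\Omega\to\mathbb R$ is $\mathbb Q$-linear and $\Lambda(1)=1$, form a rational flat. It contains $\bar r=(\rho_i^k)$, and $\sum w_i\bar r_i^{\,p-1}r_i=1$ on it. By strict convexity, $\bar r$ is its only point with $\sum w_i|r_i|^p\le1$. The weights are removed as in Theorem 4.1.

If $p$ is even, the intersection of a rational flat with the ball is defined by polynomial conditions over $\mathbb Q$. When it is a single point, that point is algebraic. Every real embedding of its field maps it to a point of the same intersection, and so is the identity. ∎

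The case $p=4$ bears on the two entries for convex quartics marked unknown in [12, Table 1]. The function $\|Sx-b\|_4^4-1$ is a convex quartic. By Theorems 4.1 and 4.3, deciding whether it takes a value $\le0$ is PosSLP-hard, and it may do so with no short rational witness, or with no rational witness at all.

## 5. Almost all exponents

From now on $p$ is any real number greater than 1. Call a polyhedron $X$ *axial* if, for some signed coordinate vector $e$, we have $e\in X$ and $e'z\ge1$ on $X$. In that case $\mu_p(X)=1$ for every $p$. Linear programming decides whether $X$ is axial.

We need the standard size estimates for linear inequalities [11, Chapter 10]. They give an absolute constant $\omega\ge1$ with the following properties. Let $X\subseteq\mathbb R^N$ be a non-empty rational polyhedron of length $L$, let $H=2^{L^\omega}$, and let $e$ be a signed coordinate vector. Then $N\le H$, and:

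(A) if $e\notin X$, then $\|z-e\|_\infty\ge1/H$ on $X$;

(B) if $e'z<1$ somewhere on $X$, then some $z\in X$ has $e'z\le1-1/H$ and $\|z\|_\infty\le H$.

LEMMA 5.1. *For each interval $J=[p_0,p_1]\subset(1,\infty)$ there is a constant $C\ge1$ with the following property. If $X$ is a non-empty rational polyhedron which is not axial, and $0<\eta\le H^{-C}$, then the set*

$$\{p\in J\mid |\mu_p(X)-1|\le\eta\}$$

*has diameter at most $3p_1H^C\eta$.*

PROOF. Put $\kappa=H^{-C}$. Let $p$ belong to the set and let $z$ attain $\mu_p(X)$. We first show that, if $C$ is large enough in terms of $J$,

$$\|z\|_\infty\le1-\kappa. \tag{17}$$

Suppose instead that $e'z>1-\kappa$ for some signed coordinate vector $e$. The $p$th powers of the moduli of the other coordinates have sum at most $(1+\kappa)^p-(1-\kappa)^p$. Hence $\|z-e\|_\infty=O(\kappa^{1/p_1})$, with a constant depending only on $J$. For large $C$ this distance is less than $1/H$, so $e\in X$ by (A).

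As $X$ is not axial, (B) supplies a point $z^1$. For $0<\lambda\le1/(2H)$,

$$\mu_p(X)^p\le\|e+\lambda(z^1-e)\|_p^p\le1-\lambda/H+H(\lambda H)^p .$$

Take $\lambda=H^{-C_1}$, where $C_1\ge2$ and $C_1(p_0-1)\ge p_1+3$. The right side is then at most $1-\lambda/(2H)$. But $\mu_p(X)^p\ge1-p_1\kappa$, which is a contradiction for large $C$. This proves (17).

If $\bar p>p$ also belongs to the set, then by (17)

$$(1-\eta)^{p_1}\le\mu_{\bar p}(X)^{\bar p}\le\sum|z_i|^{\bar p}\le(1-\kappa)^{\bar p-p}(1+\eta)^{p_1}.$$

Taking logarithms and using $\eta\le\frac12$ gives $\kappa(\bar p-p)\le3p_1\eta$. ∎

THEOREM 5.1. *There is a set $\mathcal E\subset(1,\infty)$ of Hausdorff dimension zero such that the following hold for each $p\in(1,\infty)\setminus\mathcal E$.*

(a) *With finitely many exceptions, a rational polyhedron $X$ of length $L$ is axial or satisfies $|\mu_p(X)-1|>2^{-L^{\omega+1}}$.*

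(b) *$(R)$ and $(T)$ are decided in polynomial time by an algorithm, depending on $p$, which reads polynomially many binary digits of $p$.*

(c) *All but finitely many instances of $(T)$ have a rational certificate of polynomial length.*

PROOF. Fix $J$ and put $\eta_L=H^{-L}=2^{-L^{\omega+1}}$. There are at most $2^L$ descriptions of length $L$. For $L\ge C$, Lemma 5.1 covers the exponents in $J$ at which one of them violates (a) by at most $2^L$ sets, each of diameter at most $3p_12^{-L(L-C)}$. For every $\sigma>0$,

$$\sum_{L\ge C}2^L\big(3p_12^{-L(L-C)}\big)^\sigma<\infty .$$

The exponents in $J$ with infinitely many violations therefore form a set of Hausdorff dimension zero. Let $\mathcal E$ be the union of these sets over a sequence of intervals exhausting $(1,\infty)$, together with its image under the locally Lipschitz map $p\mapsto q$. Then $\mathcal E$ has dimension zero, and for $p\notin\mathcal E$ assertion (a) holds for both $p$ and $q$.

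For (b) it suffices, by (2), to compare $\mu_p(X)$ with 1. Store the answers for the exceptional polyhedra. Use linear programming to detect whether $X$ is axial or $X\cap[-2,2]^N$ is empty.

In the remaining case, the minimum of the norm on $X\cap[-2,2]^N$ lies on the same side of 1 as $\mu_p(X)$, at a distance greater than $\eta_L$. The ellipsoid method [5] finds this minimum to within $\eta_L/2$ in polynomial time. It needs values of the norm to polynomially many places, and these can be computed from polynomially many digits of $p$.

For (c), use $X_2$ with exponent $q$ if $(T)$ is true, and $X_1$ with exponent $p$ if it is false. Only in the first case can the polyhedron be axial. We then take $v=e$ and solve a linear system for $y$.

Otherwise, apart from finitely many instances, the minimizer has norm less than $1-\eta_L$. Enclose it in a cube of side less than $\eta_L/N$ whose corners are rational of polynomial length. Every point of the cube has norm less than 1. The linear system describing its intersection with the polyhedron has a solution of polynomial length, and this solution supplies the certificate. ∎

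By Theorem 4.1(a), $\mathcal E$ contains every rational $p>1$ except possibly 2. It cannot be taken countable. Indeed, let $U_j$ be the set of $p$ for which some rational flat of length $L\ge j$ satisfies $0<\mu_p(X)-1<2^{-L^j}$. Each $U_j$ is open, by continuity of $\mu_p(X)$ in $p$, and contains all these rationals. By Baire's theorem the intersection of the $U_j$ is uncountable, and assertion (a) fails at each of its points.

**References**

[1] D. Adil, R. Kyng, R. Peng and S. Sachdeva, 'Iterative refinement for $\ell_p$-norm regression', *Proc. 30th ACM-SIAM Symposium on Discrete Algorithms* (2019), 1405–1424.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen, 'On the complexity of numerical analysis', *SIAM J. Comput.* 38 (2009), 1987–2006.

[3] D. Bienstock, A. Del Pia and R. Hildebrand, 'Complexity, exactness, and rationality in polynomial optimization', arXiv:2011.08347 (2020).

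[4] S. Bubeck, M. B. Cohen, Y. T. Lee and Y. Li, 'An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time', *Proc. 50th ACM Symposium on Theory of Computing* (2018), 1130–1137.

[5] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, (1988).

[6] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, 'The polynomial solvability of convex quadratic programming', *USSR Comput. Math. Math. Phys.* 20 (1980), 223–228.

[7] T. Miltzow and R. F. Schmiermann, 'On classifying continuous constraint satisfaction problems', *Proc. 62nd IEEE Symposium on Foundations of Computer Science* (2021), 781–791.

[8] B. Mond, 'A class of non-differentiable mathematical programming problems', *J. Math. Anal. Appl.* 46 (1974), 169–174.

[9] B. Mond and M. Schechter, 'A programming problem with an $L_p$ norm in the objective function', *J. Austral. Math. Soc. Ser. B* 19 (1976), 333–342.

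[10] B. Reznick, 'Sums of even powers of real linear forms', *Mem. Amer. Math. Soc.* 96 (1992), no. 463.

[11] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, (1986).

[12] L. Slot, D. Steurer and M. Wiedmer, 'Hesse's redemption: efficient convex polynomial programming', arXiv:2511.03440 (2025).

[13] S. P. Tarasov and M. N. Vyalyi, 'Semidefinite programming and arithmetic circuit evaluation', *Discrete Appl. Math.* 156 (2008), 2070–2078.
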